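# Hyperexponential rates attainable with sampled gains and bounded control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chains of integrators are considered under linear state feedback whose gain changes only at sampling instants. The control signal is bounded, but the gains are arbitrary. For one input, the best accuracy attainable at a deadline $T$ with $r$ gain updates is shown to be a nested exponential of $T$ of degree exactly $r$. Sampled implicit Lyapunov function control is then optimal up to a constant rescaling of time. For any controllable single-input linear plant and any deadline exceeding the minimum time, accuracy $\varepsilon$ costs $\ln^*(1/\varepsilon)+O(1)$ updates, where $\ln^*$ is the iterated logarithm. With two or more independent inputs and exact timing, the number of updates is bounded independently of $\varepsilon$. For chains of integrators, this advantage disappears almost surely under independent bounded sampling jitter with bounded density.

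## I. Introduction

A finite-time controller designed by the Implicit Lyapunov Function (ILF) method is a linear feedback whose gain is scheduled by the root $V$ of a scalar equation [2]–[5]. Since this root is found numerically, it is usually recomputed at sampling instants, and the gain is frozen in between. Piecewise-linear control on nested ellipsoids has a similar structure [6].

This realization is asymptotically stable [4, Corollary 8]. Zimenko, Efimov and Polyakov showed that it is hyperexponentially stable [1, Proposition 1], without giving a rate, and the fact is still quoted in that form [7]. For continuously updated feedback, [1] grades hyperexponential rates by their *degree*, which counts nested exponentials [8]. These two subjects of [1] suggest a question: how much convergence can one update of the gain provide?

For a single input, the answer is exactly one more exponential. The following results are obtained under the constraint $\|u\|\le1$, without noise or delay. The plant consists of chains of integrators unless stated otherwise.

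- With one input, no frozen gain outperforms the ILF gain by more than a constant factor in time (Theorem 1). With $r$ updates, the best accuracy has degree exactly $r$ as a function of the deadline (Theorem 2).
- With several inputs, one stabilizing gain, tuned to the initial state, gives any prescribed accuracy at a deadline of at least a constant times $V(x_0)$ (Theorem 3).
- For a general controllable linear plant and a deadline above the minimum time, accuracy $\varepsilon$ needs $\ln^*(1/\varepsilon)+O(1)$ updates with one input, and $O(1)$ updates with several (Theorem 4).
- If the sampling intervals are independent, with bounded densities on a compact subset of $(0,\infty)$, then one exponential per update is almost surely the limit for any number of inputs. This also covers linear dynamic controllers of bounded order (Theorem 5).

Related limitations in the literature need information that is unavailable here. The peak effect [9], [10] concerns the worst initial state when all poles are fast. The accuracy bounds of [11] assume a bound on the gain or its integral. The Turán–Nazarov inequality [12] involves the real parts of the exponents. Below, the gain may be arbitrarily large and adapted to one trajectory, and the lower bounds do not depend on the poles.

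Section II recalls the ILF method, and Section III defines the rates and controls under study. Section IV contains the results and their proofs. Section V concludes the paper.

## II. Preliminaries

### A. Notation

- $\mathbb R_+=(0,\infty)$ and $\partial=d/dt$.
- $\|\cdot\|$ is the Euclidean norm, and $\|x\|_P=(x^\top Px)^{1/2}$. The same symbols denote the induced matrix norms.
- $|E|$ is the Lebesgue measure of $E\subset\mathbb R$.
- $\ln^*w$ is the least number of logarithms that takes $w>0$ to a value at most $1$. Thus $\ln^*e^w=\ln^*w+1$, and $\ln^*(Cw^\beta)=\ln^*w+O(1)$ for fixed $C,\beta>0$.
- $c,C$ are positive constants that may change between formulas. They never depend on the arbitrary gains under consideration or on their poles.

### B. Implicit Lyapunov function method

Consider $m$ chains of integrators

$$\dot x=Ax+Bu:\qquad y_j^{(\nu_j)}=u_j,\quad j=1,\dots,m,\qquad x(0)=x_0,\tag{1}$$

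where $\nu_1\ge\dots\ge\nu_m\ge1$ and $n=\sum\nu_j$. The state $x\in\mathbb R^n$ consists of the $y_j^{(l)}$ with $0\le l<\nu_j$. A control is *admissible* if $\|u(t)\|\le1$.

Let $H$ be diagonal, with entry $\nu_j-l$ at the coordinate $y_j^{(l)}$, and put $D(\lambda)=\lambda^H$. Then $D(\lambda)A=\lambda AD(\lambda)$ and $D(\lambda)B=\lambda B$. As in [1], [4], [5], fix $\gamma>0$, $X>0$ and $Y$ such that

$$
\begin{gathered}
AX+XA^\top+BY+Y^\top B^\top+\gamma(XH+HX)\le0,\\
XH+HX>0,\qquad \begin{bmatrix}X&Y^\top\\Y&I\end{bmatrix}\ge0 .
\end{gathered}\tag{2}
$$

These inequalities are feasible. Following Korobov's Gramian construction, take
$$X=c\int_0^\infty e^{-s}e^{-As}BB^\top e^{-A^\top s}ds,\qquad Y=-cB^\top/2 .$$
Then the first four terms in (2) sum to $-X$, and $XH+HX\ge X$. Hence small $c$ and $\gamma$ suffice.

Put $P=X^{-1}$ and $K_*=YP$. The last inequality in (2) gives $\|K_*x\|\le\|x\|_P$. The ILF $V$ is defined by
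$$\|D(V^{-1})x\|_P=1\quad(x\ne0),\qquad V(0)=0 .$$
Choose $0<\kappa_1\le\kappa_2$ with $2\kappa_1P\le PH+HP\le2\kappa_2P$. The derivative of $s\mapsto\ln\|D(e^s)x\|_P$ lies in $[\kappa_1,\kappa_2]$. Therefore $V$ is well defined, continuous, proper and smooth outside the origin. Moreover,

$$V(x)^{\kappa_2}\le\|x\|_P\le V(x)^{\kappa_1},\qquad \|x\|\le CV(x)\qquad\text{if }V(x)\le1,\tag{3}$$

where the last bound follows from $H\ge I$. The transformation

$$(x(t),u(t))\mapsto\big(D(\lambda)x(t/\lambda),\,u(t/\lambda)\big)\tag{4}$$

maps solutions to solutions and multiplies both $V$ and time by $\lambda$. It preserves admissibility, constancy of the gain and the Hurwitz property.

The expression $\nabla V(x)(Ax+Bu)$ is unchanged when $x$ is replaced by $D(\lambda)x$. Thus $|\dot V|\le L$ along all admissible trajectories outside the origin, for some constant $L$.

Since $\{V=1\}$ is compact and excludes the origin, there are $\delta\in(0,1]$ and $c_0,c_1>0$ with the following properties. Let $V(x_0)=1$, and let the control be admissible on $[0,t]$. If $t\le\delta$, then

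$$V(x(t))\ge1-Lt\ge e^{-2Lt}.\tag{5}$$

If $t\ge\delta$, then some coordinate $f$ of $x$ or of $-x$ satisfies

$$c_0\le f\le c_1\quad\text{on }[0,\delta].\tag{6}$$

## III. Hyperexponential rates and sampled gains

For $\alpha\in\mathbb R_+^{r+1}$, let
$$\rho_{0,\alpha}(z)=\alpha_0z,\qquad \rho_{i,\alpha}(z)=\alpha_i\big(e^{\rho_{i-1,\alpha}(z)}-1\big).$$

**Definition 1 [1], [8].** *A Lyapunov stable system is hyperexponentially stable of degree $r\ge1$ if, for every bounded set of initial states, there are $C$ and $\alpha$ such that $\|x(t)\|\le Ce^{-\rho_{r,\alpha}(t)}$ for $t\ge0$.*

When all $\alpha_i=1$, write $\rho_i$, and put
$$S_r=\rho_0+\dots+\rho_r,\qquad S_{-1}=0 .$$
On $[0,\infty)$ these functions satisfy $\rho_r\le S_r\le(r+1)\rho_r$.

**Definition 2.** *A sampled-gain control with instants $0=t_0<t_1<\cdots$ has the form*
$$u(t)=K_ix(t),\qquad t\in[t_i,t_{i+1}),$$
*with arbitrary $K_i\in\mathbb R^{m\times n}$. The instants $t_1,t_2,\dots$ are its updates. The sampled ILF control is the choice $K_i=K_*D(V_i^{-1})$, where $V_i=V(x(t_i))$.*

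Write $h_i=t_{i+1}-t_i$. The gains in Definition 2 may depend on $x_0$ and on the whole schedule. A trajectory with $x_0\ne0$ cannot reach the origin after finitely many updates, because linear flows are invertible.

**Lemma 1.** *Let $w_i\to\infty$. If $\ln w_{i+1}\ge cw_i$ for large $i$, then $\ln^*w_i\ge i-O(1)$. If $\ln w_{i+1}\le Cw_i$ for large $i$, then $\ln^*w_i\le i+O(1)$.*

*Proof.* For large $i$, the first hypothesis gives $\sqrt{w_{i+1}}\ge\exp\sqrt{w_i}$, and the second gives $w_{i+1}^2\le\exp(w_i^2)$. Apply $\ln^*$ and iterate. ∎

For fixed $z>0$ we have $\rho_r(z)\to\infty$ and $S_{r+1}\le e^{2S_r}$. Applying the first part of Lemma 1 to $\rho_r$ and the second to $S_r$ yields

$$\ln^*S_r(z)=r+O(1).\tag{7}$$

## IV. Convergence analysis for sampled gains

### A. ILF control

The upper estimate below quantifies the calculation in [1, Example 1].

**Proposition 1.** *Let $V_0=V(x_0)>0$. The control $u=K_*D(V_0^{-1})x$ is admissible for all $t\ge0$, and*

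$$V_0e^{-bt/V_0}\le V(x(t))\le V_0e^{-at/V_0},\tag{8}$$

*where $a=\gamma\kappa_1/\kappa_2$ and $b=\|A+BK_*\|_P/\kappa_1$.*

*Proof.* By (4), assume $V_0=1$. Grönwall's inequality and (2) give
$$e^{-b\kappa_1t}\le\|x(t)\|_P\le e^{-\gamma\kappa_1t}.$$
Hence $\|u\|\le1$, and (8) follows from (3). ∎

**Corollary 1.** *Let $0<h_-\le h_i\le h_+$. Under the sampled ILF control, every trajectory with $x_0\ne0$ satisfies*
$$\ln^*(1/\|x(t_i)\|)=i+O(1).$$
*The closed loop is hyperexponentially stable of every degree.*

*Proof.* For $w_i=1/V_i$, (8) gives
$$w_ie^{ah_-w_i}\le w_{i+1}\le w_ie^{bh_+w_i}.$$
Thus $w_i\to\infty$, and the first claim follows from Lemma 1 and (3).

The lower recursion is monotone, so its bound is uniform over bounded sets of initial states. Also, $V(x(t))\le V_i$ for $t\ge t_i$. This gives Lyapunov stability and $\ln^*(1/\|x(t)\|)\ge t/h_+-O(1)$. In comparison, $\ln^*e^{\rho_{r,\alpha}(t)}=\ln^*t+O(1)$ for fixed $r$ and $\alpha$. ∎

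**Remark 1.** The ILF above corresponds to $\mu=1$ in [1]. For the other $\mu\in(0,1]$ used there, the rescaled state obeys $\dot z=V_i^{-\mu}(A+BK_*)z$ between updates. The same argument gives (8) for $V^\mu$, with other constants, and hence Corollary 1. The control of [1, Theorem 5] is covered too. Inside its unit ellipsoid, replacing $1/\varrho(V)$ by $V$ turns it into exactly this finite-time control.

### B. Single-input systems

The next lemma shows that an exponential polynomial satisfying (6) has a substantial slow component, however large its other exponents are. The device of removing exponents by first-order operators is familiar from [12].

**Lemma 2.** *Let a real function $f$ satisfy (6) and $\prod_{j=1}^d(\partial-\lambda_j)f=0$, where $\lambda_j\in\mathbb C$ and $|\lambda_1|\le\dots\le|\lambda_d|$. Then there is $k\in\{1,\dots,d\}$ such that $|\lambda_j|\le\Lambda$ for $j\le k$, $|\lambda_j|\ge1$ for $j>k$, and $g=\prod_{j>k}(1-\partial/\lambda_j)f$ satisfies*

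$$\|(g,g',\dots,g^{(k-1)})(t)\|\ge ce^{-Ct},\qquad t\ge0.\tag{9}$$

*The constants $\Lambda\ge1$, $c$ and $C$ depend only on $d,\delta,c_0,c_1$.*

*Proof.* Fix a smooth $\varphi\ge0$ with compact support in $(0,\delta)$ and integral $1$. Put
$$I_l(v)=\int v^{(l)}\varphi,\qquad R=\frac{c_1}{c_0}\max_{0\le l\le d}\|\varphi^{(l)}\|_{L^1}\ge1,\qquad R_k=3^{d-k}R .$$
Starting from $f_d=f$, we construct functions $f_k$ such that

$$\prod_{j\le k}(\partial-\lambda_j)f_k=0,\qquad |I_0(f_k)|\ge2^{k-d}c_0,\qquad |I_l(f_k)|\le R_k|I_0(f_k)|\quad(l\le k).\tag{10}$$

For $k=d$, this follows from (6) by integration by parts.

If $|\lambda_k|\le2R_k$, stop. Otherwise put $f_{k-1}=f_k-f_k'/\lambda_k$, so that
$$I_l(f_{k-1})=I_l(f_k)-I_{l+1}(f_k)/\lambda_k .$$
Then $|I_0(f_{k-1})|\ge|I_0(f_k)|/2$, and for $l\le k-1$,
$$|I_l(f_{k-1})|\le(R_k+\tfrac12)|I_0(f_k)|\le3R_k|I_0(f_{k-1})| .$$
Thus (10) is preserved. The process stops at $k=1$ at the latest, since $I_1(f_1)=\lambda_1I_0(f_1)$ forces $|\lambda_1|\le R_1$.

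At the final index put $g=f_k$. The claims on the roots hold with $\Lambda=2R_1$. The vector $J=(g,\dots,g^{(k-1)})^\top$ obeys $\dot J=MJ$, where the companion matrix $M$ is bounded in terms of $d$ and $\Lambda$. By (10), $|g(s)|\ge2^{-d}c_0$ for some $s\in[0,1]$. Since $\|J(s)\|\le e^{\|M\|(t+1)}\|J(t)\|$, (9) follows. ∎

**Theorem 1.** *Let $m=1$. There is $\Gamma>0$, depending only on $n$ and $P$, with the following property. For any $K\in\mathbb R^{1\times n}$ and $x_0\ne0$, if $u=Kx$ is admissible on $[0,t]$, then*

$$V(x(t))\ge V(x_0)\,e^{-\Gamma t/V(x_0)}.\tag{11}$$

*Proof.* By (4), assume $V(x_0)=1$. For $t\le\delta$, use (5). Otherwise (6) holds for some $f=\pm y_1^{(i)}$ with $i<n$. The characteristic polynomial of $A+BK$ annihilates $y_1$ and $f$, so Lemma 2 applies with $d=n$. Put
$$w=\prod_{j>k}(1-\partial/\lambda_j)y_1,\qquad J_w=(w,\dots,w^{(k-1)})^\top .$$

The operator in this formula has order $n-k$, and the moduli of its coefficients sum to at most $2^n$. Hence $J_w$ involves only $y_1,\dots,y_1^{(n-1)}$. Because $m=1$, all of these are state coordinates, and so $\|J_w\|\le C\|x\|$.

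Moreover, $\dot J_w=MJ_w$ and $g=\pm w^{(i)}$, which gives $J=\pm M^iJ_w$. Now (9) implies $\|x(t)\|\ge ce^{-Ct}$. By (3), a bound of the same form holds for $V(x(t))$. Since $t\ge\delta$, the factor $c$ can be absorbed into the exponent. ∎

The estimates (8) and (11) differ only in a constant. This gives a comparison valid for every schedule.

**Corollary 2.** *Let $m=1$ and $\kappa=\Gamma/a$. Let $x$ be generated from $x_0\ne0$ by any admissible sampled-gain control with instants $t_i$. Let $x^*$ be generated from $x_0$ by the sampled ILF control with instants $\kappa t_i$. Then $V(x^*(\kappa t))\le V(x(t))$ on every interval $[t_i,t_{i+1}]$.*

*Proof.* The map $v\mapsto ve^{-s/v}$ is increasing on $\mathbb R_+$ for $s\ge0$. Apply (8) and (11) inductively on the sampling intervals. ∎

Let $\varepsilon_r(T,x_0)$ be the infimum of $V(x(T))$ over all admissible sampled-gain controls on $[0,T]$ with at most $r$ updates. Both the gains and the instants are free.

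**Theorem 2.** *Let $m=1$, $V_0=V(x_0)>0$ and $r\ge0$. For all $T>0$,*

$$\varepsilon_r(T,x_0)\ge V_0\exp\big(-S_r(\Gamma T/V_0)\big).\tag{12}$$

*For $T>V_0/a$,*

$$\varepsilon_r(T,x_0)\le V_0\exp\big(-S_r(aT/V_0-1)\big).\tag{13}$$

*The accuracy (13) is provided by the sampled ILF control with updates*

$$t_i=T-\frac{V_0}{a}\exp\big(-S_{i-2}(aT/V_0-1)\big),\qquad i=1,\dots,r.\tag{14}$$

*Proof.* For $\sigma_0,\dots,\sigma_r\ge0$, consider the recursion

$$\ell_0=0,\qquad \ell_{i+1}=\ell_i+\sigma_ie^{\ell_i}.\tag{15}$$

Its right-hand side is strictly increasing in $\ell_i$ and in $\sigma_i$.

**I.** Take any admissible control with at most $r$ updates. Set $t_{r+1}=T$, allowing intervals of zero length, and put $\sigma_i=\Gamma h_i/V_0$. Theorem 1 and induction give $\ln(V_0/V(x(T)))\le\ell_{r+1}$.

Maximize $\ell_{r+1}$ on the simplex $\sum\sigma_i=\Gamma T/V_0$. At a maximizer, all $\sigma_i$ are positive. Otherwise, deleting a zero step and splitting a positive step in two would increase $\ell_{r+1}$.

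Put $\Delta_i=\ell_{i+1}-\ell_i$, so that $\sum\sigma_i=\sum\Delta_ie^{-\ell_i}$. With $\ell_{r+1}$ fixed, this sum must be stationary in $\ell_1,\dots,\ell_r$. If it were not, it could be decreased, and the saving could be added to the last step. Stationarity means
$$e^{-\ell_{i-1}}-e^{-\ell_i}-\Delta_ie^{-\ell_i}=0,\qquad\text{that is,}\qquad \Delta_i=e^{\Delta_{i-1}}-1 .$$
Therefore $\Delta_i=\rho_i(\sigma_0)$, and $\ell_{r+1}=S_r(\sigma_0)\le S_r(\Gamma T/V_0)$. This proves (12).

**II.** Put $z=aT/V_0-1$ and $\ell_i=S_{i-1}(z)$. Define $t_{r+1}<T$ by (14) as well. The numbers $\sigma_i=ah_i/V_0$ are
$$\sigma_0=z,\qquad \sigma_i=e^{-\ell_{i-1}}-e^{-\ell_i}=\rho_i(z)e^{-\ell_i}\quad(i\ge1),$$
so (15) holds. Proposition 1 and induction give $V(x(t_i))\le V_0e^{-\ell_i}$ for $i\le r+1$. Keeping the last gain until $T$ only improves the bound supplied by (8). This proves (13). ∎

Thus $\varepsilon_r(T,x_0)$, as a function of $T$, admits a bound of degree $r$ and none of degree $r+1$. The schedule is allowed to depend on $T$. The proof also interprets the functions $\rho_i$: they are the successive decrements of $\ln V$ in the optimal solution of (15).

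**Example 1.** For $\dot x=u$, take $X=\gamma=1$ and $Y=-1$. Then $V=|x|$ and $a=\Gamma=1$, since admissibility requires $|K|\le1/|x_0|$. For $x_0=1$ and $T=2$, the updates (14) occur at approximately $1$, $1.632$, $1.934$ and $1.9993$. Three updates give $|x(2)|<10^{-44}$, and four give $|x(2)|<\exp(-10^{41})$.

### C. Multi-input systems

No positive lower bound like (11) holds when $m\ge2$.

**Example 2.** Let $\dot x=u\in\mathbb R^2$, $x_0=(1/2,0)^\top$ and $0<\varepsilon\le1$. The Hurwitz gain
$$K=\begin{bmatrix}-1&-1/\varepsilon\\ \varepsilon&-1\end{bmatrix}$$
gives $x(t)=\tfrac12e^{-t}(\cos t,\ \varepsilon\sin t)^\top$. The control is admissible, and $\|x(\pi/2)\|<\varepsilon$.

The same effect occurs for all chain lengths, even when one chain contains $n-1$ states. The proof uses Hautus's argument for Heymann's lemma [13], recalled here for an arbitrary initial vector.

**Lemma 3.** *For a controllable pair $(A,B)$ of order $n$ and any $\xi_0\ne0$, there are $v_0,\dots,v_{n-2}$ such that the recursion $\xi_{i+1}=A\xi_i+Bv_i$ produces a basis $\xi_0,\dots,\xi_{n-1}$.*

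*Proof.* Suppose that an independent sequence $\xi_0,\dots,\xi_k$ cannot be extended. Its span contains $A\xi_k+Bv$ for all $v$. It therefore contains the range of $B$ and every $A\xi_i$. By controllability, it is $\mathbb R^n$. ∎

**Theorem 3.** *Let $m\ge2$. There is $C_0>0$ with the following property. For every $x_0\ne0$, $T\ge C_0V(x_0)$ and $\varepsilon>0$, there is $K$ such that $A+BK$ is Hurwitz, $u=Kx$ is admissible on $[0,\infty)$, and*
$$\|x(T)\|\le\varepsilon,\qquad \sup_{t\ge0}\|D(T^{-1})x(t)\|\le C_0\|D(T^{-1})x_0\| .$$

*Proof.* By (4), assume $T=1$. By (3), it suffices to find, for each $x_0\ne0$ and $\varepsilon>0$, a Hurwitz closed loop with $\|x(1)\|\le\varepsilon$ and

$$\sup_{t\ge0}\big(\|x(t)\|+\|u(t)\|\big)\le C\|x_0\|,\tag{16}$$

where $C$ is independent of $x_0$ and $\varepsilon$.

**I. A scalar function.** For a real monic polynomial $p$ of degree $n$, define $g_p$ by
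$$p(\partial)g_p=0,\qquad g_p(1)=\dots=g_p^{(n-2)}(1)=0,\qquad g_p^{(n-1)}(1)=1 .$$
Then $(g_p,\dots,g_p^{(n-1)})(0)^\top=e^{-M_p}e_n$, where $M_p$ is the companion matrix and $e_n$ is the last coordinate vector.

Let $p_0$ have the simple roots $\lambda_j=-1+\mathrm i\pi(2j-n-1)$, $j=1,\dots,n$. It is real and Hurwitz, and $e^{-M_{p_0}}=\chi I$ with $\chi=(-1)^{n+1}e$.

Near $p_0$, write $e^{-M_p}=\sum e^{-\lambda_j}\Pi_j$, where the $\Pi_j$ are the spectral projectors. Since $\sum\Pi_j=I$, the differential of $p\mapsto e^{-M_p}e_n$ at $p_0$ equals
$$-\chi\sum_j(d\lambda_j)\,\Pi_je_n .$$
The vectors $\Pi_je_n$ are independent because $e_n$ is cyclic for $M_p$. Also, $d\lambda_j=0$ for all $j$ implies $dp=0$. The differential is therefore invertible.

Fix a compact neighborhood $\mathcal P$ of $p_0$ consisting of Hurwitz polynomials. By the inverse function theorem, the vectors $(g_p,\dots,g_p^{(n-2)})(0)$, $p\in\mathcal P$, cover a ball about $0$ in $\mathbb R^{n-1}$. The derivatives of $g_p$ up to order $2n$ are bounded on $[0,\infty)$, uniformly on $\mathcal P$.

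**II. A trajectory through the origin.** Split $x_0$ into blocks $b_j\in\mathbb R^{\nu_j}$. Write $b_1=\|b_1\|\xi$ with $\|\xi\|=1$, choosing $\xi$ arbitrarily if $b_1=0$.

Apply Lemma 3 to a single chain of length $\nu_1$, starting at $\xi$. Each step shifts the vector and appends one number. Since $\nu_2\le\nu_1$ and $\nu_1+\nu_2\le n$, the vector $\xi$ extends to $\eta=(\eta_0,\dots,\eta_{n-2})$ so that the Hankel matrix
$$\mathcal H=(\eta_{l+l'})_{0\le l<\nu_2,\ 0\le l'<\nu_1}$$
has full row rank. The same appended entries work for nearby $\xi$. By compactness of the unit sphere, $\eta$ and a right inverse of $\mathcal H$ can be chosen bounded independently of $\xi$.

By Step I, there is a fixed $\beta>0$ such that $(g_p,\dots,g_p^{(n-2)})(0)=\beta\eta$ for some $p\in\mathcal P$. Put
$$y_1=\beta^{-1}\|b_1\|g_p,\qquad y_j=\beta^{-1}\sum_{l'=0}^{\nu_1-1}\zeta_{j,l'}\,g_p^{(l')}\quad(j\ge2).$$
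Here $\zeta_j$ is chosen so that $\mathcal H\zeta_j$ equals $b_j$ padded with zeros, and $\|\zeta_j\|\le C\|b_j\|$.

With $u_j=y_j^{(\nu_j)}$, this is a solution of (1) that starts at $x_0$ and satisfies (16). Its state involves derivatives of $g_p$ of order at most $\nu_1+\nu_2-2\le n-2$. Hence $x(1)=0$.

**III. Approximation by feedback.** Consider all solutions of (1) from $x_0$ for which $\tilde p(\partial)y_j=0$, $j=1,\dots,m$, with $\tilde p$ real and monic of degree $n$. They are parametrized by the coefficients of $\tilde p$ and the free values $y_j^{(l)}(0)$, $\nu_j\le l<n$. The determinant
$$W=\det\big[x(0),\dot x(0),\dots,x^{(n-1)}(0)\big]$$
is a polynomial in these parameters.

This polynomial is not identically zero. Indeed, apply Lemma 3 to (1) with $\xi_0=x_0$, and choose a gain that maps each $\xi_i$, $i\le n-2$, to $v_i$. Its trajectory belongs to the family by the Cayley–Hamilton theorem, and it has $x^{(i)}(0)=\xi_i$.

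An arbitrarily small perturbation of the parameters from Step II therefore gives $W\ne0$. Since $p$ is Hurwitz, so is $\tilde p$, and $(x,u)$ changes arbitrarily little, uniformly on $[0,\infty)$. We can thus ensure $\|x(1)\|\le\varepsilon$ and keep (16) with a doubled constant.

Define $K$ by $Kx^{(i)}(0)=u^{(i)}(0)$ for $0\le i<n$. The function $u-Kx$ is annihilated by $\tilde p(\partial)$ and has zero initial data, so $u=Kx$. Finally, $\tilde p(A+BK)$ vanishes on the basis $x^{(i)}(0)$, which shows that $A+BK$ is Hurwitz. ∎

**Corollary 3.** *Let $m\ge2$ and $t_i=ih$ with a known $h>0$. For every $x_0$ and every positive nonincreasing function $\psi$, some admissible sampled-gain control gives $\|x(t)\|\le\psi(t)$ for all large $t$.*

*Proof.* Assume $x_0\ne0$. Use the ILF gains until $V_i\le h/C_0$, and then apply Theorem 3 with $T=h$ on each interval. Choose the accuracy at $t_{i+1}$ so small that $V_{i+1}\le h/C_0$ and the second estimate of Theorem 3 gives $\|x\|\le\psi(t_{i+2})$ on the next interval. ∎

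Theorems 2 and 3 determine the cost of accuracy for general linear plants.

**Theorem 4.** *Let $\dot{\bar x}=\bar A\bar x+\bar B\bar u$ be controllable, with $\bar B$ of full column rank $m$. Suppose that $\bar x_0\ne0$ can be steered to the origin with $\|\bar u\|\le1$ in some time $T_0<T$. Let $N(\varepsilon)$ be the least number of updates of an admissible sampled-gain control giving $\|\bar x(T)\|\le\varepsilon$. Then, as $\varepsilon\to0$,*

$$N(\varepsilon)=\begin{cases}\ln^*(1/\varepsilon)+O(1),&m=1,\\ O(1),&m\ge2.\end{cases}$$

*The implied constants depend on the plant, $\bar x_0$ and $T$.*

*Proof.* By Brunovský's theorem [14], a substitution $\bar x=Ux$, $\bar u=Fx+Gu$, with $U$ and $G$ invertible, reduces the plant to (1). It preserves sampled-gain controls and their updates.

**I. Lower bound for $m=1$.** The condition $\|\bar u\|\le1$ bounds the state on $[0,T]$, so $\|u\|\le C$ there. Apply (12) to the admissible pair $(x/C,u/C)$. By (3), accuracy $\varepsilon$ with $r$ updates requires $S_r(z)\ge c\ln(1/\varepsilon)$ for small $\varepsilon$, where $z>0$ is fixed. Now use (7).

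**II. Control near the origin.** Let the remaining time be any $T'\in[T-T_0,T]$. For sufficiently small nonzero states of (1), formulas (13) and (7) give accuracy $\varepsilon$ with $\ln^*(1/\varepsilon)+O(1)$ updates if $m=1$. If $m\ge2$, Theorem 3 needs no update.

In both cases, $x$ and $u$ are bounded uniformly in $\varepsilon$ and $T'$. Multiplying these trajectories by a small fixed number ensures $\|\bar u\|\le1$. The same counts therefore hold for the original plant in a punctured open neighborhood $\mathcal N$ of the origin.

**III. Reaching $\mathcal N$.** Stop the given steering control at a time $T_1<T_0$ when the state is in $\mathcal N$ and has not yet vanished. Approximate it in $L^1$ by a continuous control $\hat u$ with $\max\|\hat u\|<1$. For a close enough approximation, the trajectory $\hat x$ avoids the origin and ends in $\mathcal N$.

This trajectory is generated by the continuous gain $\hat u\hat x^\top/\|\hat x\|^2$. A sufficiently close piecewise constant approximation of that gain is admissible and also leads to $\mathcal N$. Its number of updates does not depend on $\varepsilon$. Step II completes the proof. ∎

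### D. Sampling with jitter

The gain in Example 2 gives high accuracy only near precisely timed instants. The next result shows that this is unavoidable.

**Proposition 2.** *For any $m\ge1$ and $d\ge1$, there are $\Gamma_d,C>0$ with the following property. Let $(x,u)$ solve (1) on $[0,\infty)$, with $V_0=V(x_0)>0$ and $p(\partial)x=0$ for some monic $p$ of degree $d$. For $0<\theta\le1$, the set*
$$E=\{t\ge0:\ \|u\|\le1\text{ on }[0,t],\ \ V(x(t))<\theta V_0e^{-\Gamma_dt/V_0}\}$$
*has measure at most $CV_0\theta^{1/d}$.*

*Proof.* **I.** Let $v$ solve a constant-coefficient equation of order at most $d$, with roots of modulus at most $\omega$, where $\omega\ge1$. Suppose that $|v|\le\eta$ on a subset $Z$ of a unit interval, with $|Z|>0$. We claim that

$$|v'|\le C\omega\eta/|Z|\quad\text{on a subset of }Z\text{ of measure at least }|Z|/2,\tag{17}$$

where $C$ depends only on $d$.

The function $\phi=\operatorname{Re}v'$ solves a real equation of order $2d$ with the same root bound. Rescale time so that $\omega=1$. The moduli of the coefficients then sum to at most $4^d$.

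Suppose that $\phi$ has $2d$ zeros in an interval of length $4^{-d}/2$. By Rolle's theorem, each derivative of order less than $2d$ vanishes there. The maximum modulus $S$ of these derivatives on the interval then satisfies $S\le S/2$, so $\phi\equiv0$.

In the original time, the unit interval therefore splits into at most $C\omega$ intervals on which $\operatorname{Re}v$ is monotone. Each contributes at most $2\eta$ to $\int_Z|\operatorname{Re}v'|$. The imaginary part is treated in the same way. Hence $\int_Z|v'|\le C\omega\eta$, and Markov's inequality gives (17).

**II.** By (4), assume $V_0=1$, and take $\Gamma_d\ge2L$. By (5), $E\subset(\delta,\infty)$. If $E$ is nonempty, (6) holds for a signed coordinate $f$, and Lemma 2 applies.

Fix an integer $l\ge0$ with $\tau_l=|E\cap[l,l+1]|>0$. By (3), $|f|\le C\theta e^{-\Gamma_dl}$ on this set. Apply (17) on successive nested subsets along the sequence
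$$f=f_d,\ f_{d-1},\ \dots,\ f_k=g,\ g',\ \dots,\ g^{(k-1)} .$$
For the passage from $f_j$ to $f_j-f_j'/\lambda_j$, take $\omega=|\lambda_j|$. This factor cancels against the denominator. For the derivatives of $g$, take $\omega=\Lambda$.

Each of the $d-1$ steps multiplies the bound by at most $C/\tau_l$. At a point of the last subset, (9) gives
$$ce^{-C(l+1)}\le C\theta e^{-\Gamma_dl}\tau_l^{-(d-1)} .$$
Since $\tau_l\le1$, it follows that $\tau_l^d\le C\theta e^{(C-\Gamma_d)l}$. The constants do not depend on $\Gamma_d$. Choosing $\Gamma_d\ge C+d$ and summing over $l$ proves the claim. ∎

This estimate applies to a wider class than Definition 2. Let the controller on $[t_i,t_{i+1})$ be

$$\dot x_c=F_ix_c+G_ix,\qquad u=K_ix+\tilde K_ix_c,\qquad x_c\in\mathbb R^q,\tag{18}$$

where $q$ is fixed. The matrices and the value $x_c(t_i)$ are chosen anew at $t_i$. The class includes affine feedback, zero-order holds and linear model-based holds.

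**Theorem 5.** *Consider (1) with any $m\ge1$ and $x_0\ne0$. Let the $h_i$ be independent, with values in $[h_-,h_+]\subset\mathbb R_+$ and densities bounded by a common constant. Suppose that the data chosen at $t_i$ in (18) are measurable functions of $h_0,\dots,h_{i-1}$, and that the control is almost surely admissible. Then, almost surely, $x(t_i)\ne0$ for all $i$ and*
$$\ln^*(1/\|x(t_i)\|)\le i+O(1),$$
*where the implied constant is random. The sampled ILF control attains this rate.*

*Proof.* Condition on $h_0,\dots,h_{i-1}$, and suppose that $V_i>0$. Continue the closed loop chosen at $t_i$ for all future time. This continuation does not depend on $h_i$, and it is annihilated by a polynomial of degree $d=n+q$. Almost surely, its control is admissible for the duration $h_i$. Proposition 2 and the density bound give
$$\Pr\big(V_{i+1}<\theta V_ie^{-\Gamma_dh_+/V_i}\,\big|\,h_0,\dots,h_{i-1}\big)\le CV_i\theta^{1/d}.$$
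Letting $\theta\to0$ shows, by induction, that all $V_i$ are almost surely positive.

Now take $\theta=2^{-i}$. Since $V_i\le V_0+Lih_+$, these probabilities are summable. By the Borel–Cantelli lemma, almost surely for all large $i$,
$$\ln(1/V_{i+1})\le i\ln2+\ln(1/V_i)+\Gamma_dh_+/V_i .$$
Thus $w_i=\max\{1/V_i,\,i+1\}$ satisfies $\ln w_{i+1}\le Cw_i$ for large $i$. Lemma 1 and (3) give the bound, and Corollary 1 gives its attainment. ∎

## V. Conclusions

For a single chain of integrators with bounded control, the degree of the best hyperexponential accuracy equals the number of gain updates. The sampled ILF control is optimal up to a constant factor in time. A second input removes this limitation when timing is exact. Under the jitter model of Theorem 5, one exponential per update is again the best possible rate, for any number of inputs.

The optimal constant in the comparison of Corollary 2 has not been determined for $n\ge2$. The analysis also assumes exact measurements and no delay, and the effect of these imperfections on the useful number of updates remains to be studied.
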